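# Exact Individual Fairness Across Missingness Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness (IF) asks that similar people be treated similarly. When data are sparse, two people with identical latent features may be observed on disjoint sets of features, and existing guarantees for matrix estimation allow them to be treated differently. We remove this difference and determine the cost of doing so. For a low-rank matrix with known row space, observed under bounded noise of unknown distribution, we construct a randomized pre-processing step whose output distribution depends only on the individual's latent row. This holds exactly, at finite sample size, and the step preserves the IF constant of any row-wise inference algorithm in every norm at once. Up to a factor $1\pm\epsilon$, its mean-squared error equals the value of a semidefinite program, and no fair pre-processing step does better. This value can exceed the error of the worst-measured individual by a factor as large as the rank. Exact equal treatment at the same error remains possible when the row space is learned from a polynomially large reference sample. Our main tool is an exact form of Lindeberg's invariance principle.

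## 1 Introduction

Algorithms that make decisions about people rarely have the same information about everyone. Applicants submit different credentials, students answer different questions, and users rate different movies. Which entries of a record are filled in often reflects opportunity rather than merit.

*Individual fairness* (IF) suggests what to ask for in this situation (Dwork et al., 2012). Let $A_i$ be the true, unobserved feature vector of individual $i$, and let $F_i$ be the distribution of her outcome. IF with respect to the true features is the condition

$$D(F_i,F_j)\le L\,\|A_i-A_j\| \tag{1}$$

for a chosen distance $D$ and norm $\|\cdot\|$.

Zhang, Cen and Shah (2023) proposed to approach (1) by pre-processing the data with *matrix estimation* (ME). Their guarantee on the true features carries an additive term proportional to the largest row-wise estimation error. They also explain why an exact guarantee looks out of reach. Take two equally qualified applicants, one of whom reports the first half of the features and the other the second half. Then (1) demands the same treatment for two records that have no feature in common.

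The same difficulty is well known in educational testing. Lord (1980) called two tests *equitable* if a student of any given ability has the same distribution of equated scores on both. He proved that no deterministic transformation of scores achieves this, unless the tests are strictly parallel or perfectly reliable.

In this work, we show that a randomized pre-processing step achieves it in the low-rank model, and we find the best possible accuracy. Let $G_S$ be the information matrix of a set $S$ of observed features, and let $\mathcal S$ be the family of sets that must be treated equally. The optimal mean-squared error is, to leading order,

$$\Phi(\mathcal S)=\min\big\{\operatorname{tr}\Sigma:\ \Sigma\succeq G_S^{-1}\ \text{ for all } S\in\mathcal S\big\}. \tag{2}$$

Our contributions are the following.

- **We show that exact IF is possible across missingness patterns.** Given the row space, we obtain (1) with no additive term and no increase in the Lipschitz constant (Section 4.2). One procedure works for all norms and all bounded noise distributions. The observed sets may be disjoint, and there may be exponentially many of them.

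- **We determine the fairness-performance trade-off, including the constant.** Our procedure has error at most $(1+\epsilon)\Phi$, and every fair procedure has worst-case error at least $(1-\epsilon)\Phi$ (Section 4.3). Fairness is nearly free when entries are missing uniformly at random. In general, it can cost much more than lowering everyone's accuracy to that of the worst-measured individual.

- **We show that the row space can be learned without losing exactness.** A sparse reference sample of polynomial size suffices at fixed rank (Section 4.4). In contrast, under a logistic link, exact fairness can force the algorithm to ignore the data (Section 4.5).

We are not aware of an earlier procedure that achieves Lord's equity exactly, at the optimal error, for non-Gaussian measurements with no item in common.

## 2 Related Work

**Matrix estimation and individual fairness.** The closest work is Zhang et al. (2023), whose observation model we use. They analyze singular value thresholding and take its accuracy from Chatterjee (2015). Their guarantee is exact for the observed covariates and approximate for the latent ones. Friedler et al. (2016) and Jacobs and Wallach (2021) discuss why the gap between the two matters. Another line of work learns the similarity metric (Ilvento, 2020; Olson et al., 2026). Our pre-processing step does not need to know it.

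**Unequal information and test equating.** For a binary latent label, Hardt et al. (2016) equalize outcome distributions across groups by randomization. Liu and Garg (2021) study fairness to applicants without test scores in a Gaussian model, and they also find a role for randomization. Responses to Lord's theorem include matching only low-order moments (Morris, 1982) and using transformations that depend on the unknown ability (van der Linden, 2000). We show that matching two moments on many small blocks can be converted into matching whole distributions.

**Comparison of experiments.** An equitable procedure is a common garbling of several experiments in the sense of Blackwell (1953). For Gaussian noise of known variance, garbling is governed by the semidefinite order (Hansen and Torgersen, 1974), and (2) is attained by adding Gaussian noise. Asymptotic theory extends this to other noise only approximately (Le Cam, 1986). Any remaining discrepancy at $A_i=A_j$ violates (1) for every $L$. Exact large-sample comparisons are known for finitely many latent states (Mu et al., 2021; Farooq et al., 2024), whereas our latent space is continuous.

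**Techniques.** Matching two moments term by term is the idea of Lindeberg (1922). Kane et al. (2010) combine moment matching with band-limited smoothing, and Lou et al. (2024) use signed kernels to transform one statistical model approximately into another. Our kernel is nonnegative on every input, which makes the transformation exact. Section 4.4 uses Bernstein polynomials as in the literature on Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). The program (2) and its solution for two matrices also appear in quantum hypothesis testing (Helstrom, 1976).

## 3 Problem Statement

### 3.1 Setup

Each individual $i$ has a latent row $A_i\in[-1,1]^n$, and these rows lie in a subspace of dimension $r$. We write

$$A_i=V\theta_i,\qquad V\in\mathbb R^{n\times r},\qquad V^\top V=nI.$$

Thus $\theta_i$ belongs to the convex set $\Theta=\{\theta:\|V\theta\|_\infty\le1\}$, and $\|\theta_i\|_2\le 1$. Let $v_j\in\mathbb R^r$ be the $j$-th row of $V$, and let $V_S$ be the submatrix with rows in $S$. The matrix $V$ is known, except in Section 4.4.

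Individual $i$ is observed on a set $S_i\subset[n]$, called her *pattern*. Given $A_i$ and $S_i$, the observations $Z_{ij}\in[-1,1]$, $j\in S_i$, are independent with $\mathbb E Z_{ij}=A_{ij}$. Their distributions are otherwise arbitrary and unknown. The pattern may depend on $A_i$ in any way.

Patterns belong to a known nonempty family $\mathcal S$. Put $G_S=V_S^\top V_S$. We call $(V,\mathcal S)$ *$(\mu,k)$-regular* if

$$\|v_j\|_2^2\le\mu,\qquad G_S\succeq kI,\qquad |S|\le\mu k\qquad\text{for all } j\in[n],\ S\in\mathcal S.$$

The first condition is incoherence. The other two say that each pattern has roughly $k$ informative features. Regularity implies $r\le\mu$, $k\le n$ and $G_S\preceq\mu^2kI$. Since also $G_S\preceq nI$,

$$\max\{r/(\mu^2k),\ r/n\}\le\Phi\le r/k. \tag{3}$$

**Inference task.** A *pre-processor* $\Pi$ is a randomized map from an individual's pattern and observations to an estimate $\hat A_i\in\mathbb R^n$. An *inference algorithm* $h$ maps this estimate to a distribution over outcomes. We measure performance by

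$$\operatorname{MSE}=\tfrac1n\,\mathbb E\|\hat A_i-A_i\|_2^2 .$$

### 3.2 Individual Fairness

We compare outcome distributions by a distance of the form $D(P,P')=\sup_{g\in\mathcal G}|\int g\,dP-\int g\,dP'|$. Examples are total variation and the 1-Wasserstein distance. Let $F_i$ be the distribution of the outcome of $f=h\circ\Pi$ for individual $i$. It averages over measurement noise and the algorithm's randomness. It does *not* average over the pattern.

**Definition 3.1 (IF across patterns).** The algorithm $f$ is *individually fair across $\mathcal S$* with constant $L$ if (1) holds for any two individuals, whatever their latent rows, their patterns in $\mathcal S$, and their noise distributions.

**Definition 3.2 (Equity).** The pre-processor $\Pi$ is *equitable* on $\mathcal S$ if, for patterns in $\mathcal S$, the distribution of $\hat A_i$ is a function of $A_i$ alone.

Equity is necessary if $h\circ\Pi$ is to be fair, with any finite constant, for every $h$ that is Lipschitz in total variation. Indeed, bounded Lipschitz functions determine a distribution.

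Averaging over the noise is also necessary. Two individuals with $A_i=A_j=0$ can produce any pair of sign vectors, so an exact guarantee for each realization would force all such records to be treated alike.

**Problem statement.** We ask whether a pre-processor can carry the IF guarantee of $h$ over to the latent rows across all patterns, and how small its MSE can be.

### 3.3 Examples

**Example 3.1 (Admissions).** Some applicants report the first $n/2$ features and the others report the last $n/2$. This is the example of Zhang et al. (2023). Here $\mathcal S$ consists of two disjoint sets.

**Example 3.2 (Coursework).** There are $r$ subjects with $n/r$ assessments each, and $v_j=\sqrt r\,e_t$ when assessment $j$ belongs to subject $t$. School $t$ offers a fraction $\alpha$ of the assessments in subject $t$ and all assessments in the other subjects. Its pattern has $G_{S_t}=n\big(I-(1-\alpha)e_te_t^\top\big)$. The family is regular with $k=\alpha n$ and $\mu=\max(r,1/\alpha)$.

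**Example 3.3 (Recommendation).** A user rates each movie independently with probability $p$. Equity requires that the distribution of her recommendations not depend on which movies she happened to rate, as long as her pattern is typical.

## 4 Main Results

Section 4.1 describes the pre-processor. Sections 4.2 and 4.3 give its fairness and performance guarantees, Section 4.4 treats an unknown row space, and Section 4.5 examines the role of the model. All proofs are in the Appendix.

In Sections 4.1–4.4, we fix $\epsilon\in(0,1]$ and assume that $(V,\mathcal S)$ is $(\mu,k)$-regular with

$$k\ge(2\mu/\epsilon)^{c}, \tag{4}$$

where $c$ is a sufficiently large absolute constant. This condition does not involve the number of patterns, and it allows the rank to grow with $k$.

### 4.1 Randomized Equating

Let $\Sigma$ attain the minimum in (2), and set

$$\delta=\frac\epsilon5,\quad \tilde\Sigma=(1+3\delta)\Sigma,\quad \tau^2=\frac{\delta}{\mu^2k},\quad b=1+\Big\lceil\frac{4\mu^2}\delta\Big\rceil,\quad d=\lceil k^{4/5}\rceil,\quad N=bd .$$

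None of these depends on the individual's pattern.

Lemma A.1 provides an even probability density $\varphi$ on $\mathbb R$ with variance one, and an absolute constant $\beta$, such that $|\varphi^{(j)}|\le\beta^j\varphi$ for all $j\geq0$. Let $\varphi_\tau(y)=\prod_{t=1}^r\tau^{-1}\varphi(y_t/\tau)$. For a vector $x$ and a symmetric matrix $M$, define the differential operators

$$\partial_x=x^\top\nabla,\qquad R(x,M)=1-\partial_x+\tfrac12\nabla^\top M\nabla .$$

**Randomized equating** processes an individual with pattern $S$ as follows.

1. *Round.* Replace each $Z_{ij}$ by an independent sign $X_j\in\{\pm1\}$ with conditional mean $Z_{ij}$.

2. *Match means.* Using a partition that depends only on $S$, split $S$ into $N$ groups $g$ such that
$$G_g\succeq(1-\delta)G_S/N,\qquad |g|\le2\mu k/N. \tag{5}$$
Compute $\hat\theta_g=G_g^{-1}V_g^\top X_g$ for each group. Arrange the groups into $d$ blocks of $b$ groups.

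3. *Match covariances.* For block $\ell$, with $g,g'$ ranging over its groups, let
$$U_\ell=\frac1{b(b-1)}\sum_{g\ne g'}\hat\theta_g\hat\theta_{g'}^\top,\qquad C_g(U)=G_g^{-1}\Big(\sum_{j\in g}(1-v_j^\top Uv_j)\,v_jv_j^\top\Big)G_g^{-1},$$
$$H_\ell=\frac{\tilde\Sigma}d-\frac1{N^2}\sum_gC_g(U_\ell),\qquad \xi_\ell=\frac1N\sum_g\hat\theta_g+H_\ell^{1/2}\zeta_\ell ,$$
where the $\zeta_\ell$ are independent and uniform on $\{\pm1\}^r$.

4. *Match distributions.* Draw $\hat\theta$ from the density
$$\Big(\prod_{\ell=1}^dR(\xi_\ell,\xi_\ell\xi_\ell^\top)\Big)\varphi_\tau \tag{6}$$
and output $\hat A_i=V\hat\theta$.

Lemma A.3 shows that these steps are well defined, and that the first two moments of $\xi_\ell$ depend only on the latent row. The higher moments still depend on the pattern. The last step removes their effect.

**Proposition 4.1 (Exact invariance principle).** *Let $\tau>0$, and let $\xi_1,\dots,\xi_d$ be any independent random vectors in $\mathbb R^r$ that always satisfy $\sum_\ell(\beta\|\xi_\ell\|_1/\tau)^3\le1/8$. Then (6) is a probability density with mean $\sum_\ell\xi_\ell$ and covariance $\tau^2I$. A draw from it has unconditional density*

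$$\Big(\prod_{\ell=1}^dR\big(\mathbb E\xi_\ell,\ \mathbb E\xi_\ell\xi_\ell^\top\big)\Big)\varphi_\tau .$$

Lindeberg's principle says that the distribution of a sum of small independent terms is approximately determined by their first two moments. Proposition 4.1 says that, after a small data-dependent perturbation, it is determined by them exactly. The proof also shows that (6) lies between $\frac12$ and $\frac32$ times $\varphi_\tau(\cdot-\sum_\ell\xi_\ell)$, so it can be sampled by rejection.

### 4.2 IF With Respect to Latent Covariates

**Theorem 4.2.** *Randomized equating is equitable on $\mathcal S$. Moreover, let $\|\cdot\|$ be any seminorm on $\mathbb R^n$, and suppose that*

$$D(h(x),h(x'))\le K_1\|x-x'\|\qquad\text{for all }x,x'\in\mathbb R^n.$$

*Then, for any two individuals with any patterns in $\mathcal S$,*

$$D(F_i,F_j)\le K_1\|A_i-A_j\| .$$

The data can therefore be pre-processed before anyone has agreed on a similarity norm. If $h$ accepts only inputs in $[-1,1]^n$, one can clip $\hat A_i$. Clipping does not increase the MSE, and it preserves the theorem for every $\ell^q$ norm.

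**Remark.** Theorem 4.3 of Zhang et al. (2023) has the extra term $2K_1\|\hat A-A\|_{q,\infty}$. It applies to each realization of the data and allows $h$ to read the whole matrix. Theorem 4.2 concerns outcome distributions and rules that act on one row, as in Dwork et al. (2012).

### 4.3 Performance Under Individual Fairness

**Theorem 4.3.**

*(a) For every latent row, pattern in $\mathcal S$ and noise distribution, randomized equating satisfies $\mathbb E\hat A_i=A_i$ and $\operatorname{MSE}\le(1+\epsilon)\Phi(\mathcal S)$.*

*(b) Every pre-processor that is equitable on $\mathcal S$ satisfies $\sup_{\theta\in\Theta}\operatorname{MSE}\ge(1-\epsilon)\Phi(\mathcal S)$.*

Part (b) allows biased estimators. Its proof uses only that the first two moments of the output agree across patterns. Thus equality of distributions, and fairness in every norm, cost essentially no more than equality of means and covariances.

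Without a fairness constraint, least squares on pattern $S$ has MSE at most $\operatorname{tr}G_S^{-1}$. The proof of (b) shows that this is minimax up to the factor $1-\epsilon$. The worst-measured individual therefore has error about

$$\Phi_0=\max_{S\in\mathcal S}\operatorname{tr}G_S^{-1}.$$

The next result compares $\Phi$ with this benchmark.

**Proposition 4.4.**

*(a) We have $\Phi_0\le\Phi\le\min(r,|\mathcal S|)\,\Phi_0$, and the factor $\min(r,|\mathcal S|)$ cannot be improved.*

*(b) We have $\Phi=\Phi_0$ if and only if some $S_0\in\mathcal S$ satisfies $G_{S_0}\preceq G_S$ for all $S\in\mathcal S$.*

*(c) If $\mathcal S=\{S,S'\}$, then, with $\|\cdot\|_*$ the nuclear norm,*

$$\Phi=\tfrac12\big(\operatorname{tr}G_S^{-1}+\operatorname{tr}G_{S'}^{-1}+\|G_S^{-1}-G_{S'}^{-1}\|_*\big).$$

Part (c) settles Example 3.1. Example 3.3 is covered by the following.

**Corollary 4.5.** *Let $\epsilon\le1/2$, $\mu\ge4$ and $\max_j\|v_j\|_2^2\le\mu$. Suppose that $k=(1-\epsilon)np$ satisfies (4). Let $\mathcal S$ consist of all $S$ with $\|G_S-npI\|_{\rm op}\le\epsilon np$ and $|S|\le2np$. If each feature is observed independently with probability $p$, the pattern lies in $\mathcal S$ with probability at least $1-(2r+1)e^{-\epsilon^2np/(3\mu)}$. Theorem 4.2 applies to $\mathcal S$, and for every $S\in\mathcal S$,*

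$$\operatorname{MSE}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac r{np}\le\frac{(1+\epsilon)^2}{1-\epsilon}\operatorname{tr}G_S^{-1}.$$

### 4.4 IF With an Unknown Row Space

In ME, the row space must be learned from other individuals. Substituting an estimate for $V$ does not in general preserve equity, because the estimation error affects different patterns differently. We show that this effect can be cancelled exactly.

A *reference sample* consists of $m$ further individuals, drawn i.i.d. and independently of the person being scored. Their rows are $V\theta$, where $\theta\in\Theta$ has an unknown distribution with $\mathbb E\theta\theta^\top\succeq I/\mu$. Each of their entries is observed independently with probability $p\ge1/n$, with noise as in Section 3.1. The reference sample counts as part of the pre-processor's randomness.

**Theorem 4.6.** *There is a constant $c_r$, depending only on $r$, such that the following holds if $m\ge n^{c_r}$. There is a pre-processor with values in $[-1,1]^n$ that uses the reference sample and $(r,\mu,k,\epsilon,p,\mathcal S)$, but not $V$, and has these properties.*

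*(a) It is equitable on $\mathcal S$.*

*(b) If $h$ is $K_1$-Lipschitz from $\ell^q$ to $D$ for some $q\in[1,\infty]$, then $D(F_i,F_j)\le(1+\epsilon)K_1\|A_i-A_j\|_q$ across all patterns in $\mathcal S$.*

*(c) Its MSE is at most $(1+\epsilon)\Phi(\mathcal S)$.*

Theorem 4.3(b) still applies, so $\Phi$ remains the optimal error.

### 4.5 The Role of the Linear Model

Exact equity does not follow from asymptotic normality. It depends on the low-rank linear structure.

**Proposition 4.7.** *Let $S$ and $S'$ be disjoint patterns. In each of the following models, a pre-processor that is equitable on $\{S,S'\}$ has the same output distribution for all individuals.*

*(a) The latent row is an arbitrary point of $[-1,1]^n$.*

*(b) Responses are independent and binary with $\mathbb P(Z_{ij}=1)=e^{\theta_i}/(e^{\theta_i}+\gamma_j)$, where $\theta_i$ ranges over an open interval, $\gamma_j>0$, and no difficulty $\gamma_j$ occurs in both $S$ and $S'$.*

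Model (b) is the Rasch model of psychometrics. The conclusion holds however long the two tests are.

## 5 Discussion

**Combining the results.** Theorems 4.2 and 4.3 show that one procedure is exactly fair and, within $1\pm\epsilon$, as accurate as any fair procedure can be. Whether fairness is costly depends on how the information matrices compare. There are two regimes.

**First data regime.** Suppose that one pattern is least informative in every direction. This is automatic when $r=1$ or when the patterns are nested. Then $\Phi=\Phi_0$, and fairness brings everyone to the accuracy of the worst-measured individual. When entries are missing uniformly at random, typical patterns are nearly equivalent and hardly any accuracy is lost.

**Second data regime.** Suppose that different patterns are weak in different directions. A common output distribution must then be noisy in all of these directions. In Example 3.2, each student is poorly measured in one subject, but a fair estimate is poor in all $r$ subjects. Every student's error grows by the factor $r/(1+\alpha(r-1))$.

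**Putting it together.** Under randomized equating, a protected attribute that affects only someone's pattern or noise has no effect on the distribution of her outcome, even if the attribute is never recorded. An applicant also gains nothing by choosing her pattern from $\mathcal S$ in advance. To lower the cost of these guarantees, an institution should collect more data in the directions where each group is poorly measured.

**Limitations.** Our results are theoretical, and we have not optimized $c$ or $c_r$. We assume exact low rank, and we do not cover people who withhold an entry after seeing its noisy value. Theorem 4.6 makes no claim about running time. We do not know whether it holds when $m$ is comparable to $n$.

## 6 Conclusion

People with the same latent features can be given exactly the same distribution of outcomes, even when their records share no feature. In the low-rank model, this can be done while preserving the IF guarantee of a downstream algorithm. The smallest achievable error is, to leading order, the least trace of a matrix that dominates the inverse information matrix of every pattern.

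## A Appendix

We use the matrix Chernoff bound (Tropp, 2012) in the following form. Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $L$, with $\mathbb EY=yI$. For $\delta\in(0,1)$, each of the events $\lambda_{\min}(Y)<(1-\delta)y$ and $\lambda_{\max}(Y)>(1+\delta)y$ has probability at most $re^{-\delta^2y/(3L)}$.

For a matrix $M$, we write $\|M\|_1$ for the sum of the absolute values of its entries. By (4), any fixed power of $2\mu/\epsilon$ is at most any fixed positive power of $k$ once $c$ is large enough.

### A.1 Proof of Proposition 4.1

We begin with two lemmas.

**Lemma A.1.** *There are an even probability density $\varphi$ of variance one and an absolute constant $\beta$ such that $\varphi(y)\asymp(1+|y|)^{-4}$ and $|\varphi^{(j)}|\le\beta^j\varphi$ for all $j\ge0$.*

*Proof.* Take an even smooth bump supported in $[-\frac12,\frac12]$, square its inverse Fourier transform, and normalize. This gives an even density $\psi$ whose Fourier transform is smooth and supported in $[-1,1]$. Integrating by parts six times in the inversion formula gives

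$$|\psi^{(j)}(x)|\le C(1+j)^6(1+|x|)^{-6}.$$

Let $w(y)=\frac32(1+|y|)^{-4}$ and $\varphi=\psi*w$. Since

$$(1+|x|)^{-4}\le \frac{w(y-x)}{w(y)}\le(1+|x|)^4,$$

we have $\varphi\asymp w$ and $|\varphi^{(j)}|\le C'(1+j)^6\varphi$. For a large enough $\beta$, the last bound is at most $\beta^j\varphi$ for all $j\ge1$. The variance of $\varphi$ is finite, and rescaling it to one changes only the constants. ∎

**Lemma A.2.** *Let $\lambda=\beta/\tau$. Suppose that $(x_\ell,M_\ell)=\chi_\ell(\xi_\ell,\xi_\ell\xi_\ell^\top)+(x_\ell',M_\ell')$, where $\chi_\ell\in[0,1]$, each $M'_\ell$ is symmetric, and*

$$\sum_{\ell=1}^d\Big[(\lambda\|\xi_\ell\|_1)^3+\lambda\|x'_\ell\|_1+\lambda^2\|M'_\ell\|_1\Big]\le\frac18. \tag{7}$$

*Then $\big(\prod_\ell R(x_\ell,M_\ell)\big)\varphi_\tau$ is a probability density. Its mean is $\sum_\ell x_\ell$ and its covariance is $\tau^2I+\sum_\ell(M_\ell-x_\ell x_\ell^\top)$.*

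*Proof.* We first prove nonnegativity. The function is affine in each $\chi_\ell$, and taking $\chi_\ell=0$ is the same as taking $\xi_\ell=0$. We may therefore assume that every $\chi_\ell=1$.

For a series $E=\sum_\alpha E_\alpha\partial^\alpha$ with constant coefficients, define

$$\|E\|_\lambda=\sum_\alpha|E_\alpha|\lambda^{|\alpha|}.$$

This norm is submultiplicative. By Lemma A.1, $|\partial^\alpha\varphi_\tau|\le\lambda^{|\alpha|}\varphi_\tau$. So if $\|E\|_\lambda<\infty$, the series $E\varphi_\tau$ converges absolutely and uniformly together with all its derivatives, and

$$|\partial^\alpha E\varphi_\tau|\le\lambda^{|\alpha|}\|E\|_\lambda\,\varphi_\tau. \tag{8}$$

Consequently, multiplying series corresponds to composing operators. By Taylor's theorem, $e^{-\partial_x}$ acts on these functions as translation by $x$.

Let $s_\ell=\|\partial_{\xi_\ell}\|_\lambda=\lambda\|\xi_\ell\|_1$, which is at most $\frac12$ by (7). Write $R(x_\ell,M_\ell)=e^{-\partial_{\xi_\ell}}(1+E_\ell)$, so that

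$$E_\ell=e^{\partial_{\xi_\ell}}\big(R(x_\ell,M_\ell)-e^{-\partial_{\xi_\ell}}\big).$$

The operator $R(\xi_\ell,\xi_\ell\xi_\ell^\top)$ consists of the first three terms of the series for $e^{-\partial_{\xi_\ell}}$. Hence

$$\|E_\ell\|_\lambda\le e^{s_\ell}\Big(\tfrac16e^{s_\ell}s_\ell^3+\lambda\|x_\ell'\|_1+\tfrac12\lambda^2\|M_\ell'\|_1\Big).$$

By (7), these norms sum to at most $\frac14$. It follows that

$$\prod_\ell R(x_\ell,M_\ell)=e^{-\partial_{\xi_1+\dots+\xi_d}}(1+E),\qquad \|E\|_\lambda\le e^{1/4}-1<\tfrac12 .$$

By (8), our function lies between $\frac12$ and $\frac32$ times $\varphi_\tau(\cdot-\sum_\ell\xi_\ell)$. This proves nonnegativity.

For the moments, let the $\chi_\ell$ be general again. Up to derivatives of order three and higher, the product of the operators equals

$$R\Big(\sum_\ell x_\ell,\ \sum_\ell M_\ell+\sum_{\ell\ne\ell'}x_\ell x_{\ell'}^\top\Big).$$

Integrate by parts against $1$, $y$ and $yy^\top$. The higher derivatives contribute nothing, and the boundary terms vanish by Lemma A.1. This gives mass one and the stated moments. ∎

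*Proof of Proposition 4.1.* Lemma A.2 with $\chi_\ell=1$ and $(x'_\ell,M'_\ell)=0$ gives the first claim. At each point, (6) is affine in each of the independent pairs $(\xi_\ell,\xi_\ell\xi_\ell^\top)$. Its expectation is therefore obtained by replacing each pair with its expectation. ∎

### A.2 Proof of Theorem 4.2

For $\theta\in\mathbb R^r$, let

$$\omega_\theta=\Big(\frac\theta d,\ \frac{\theta\theta^\top}{d^2}+\frac{\tilde\Sigma}d\Big).$$

**Lemma A.3.** *A partition satisfying (5) exists. For all values of the signs $X_j$ and $\zeta_\ell$, we have $H_\ell\succeq0$, $\|\xi_\ell\|_1\le1$ and $\sum_\ell(\lambda\|\xi_\ell\|_1)^3\le1/32$. If the latent row is $V\theta$, the $\xi_\ell$ are independent and $\mathbb E(\xi_\ell,\xi_\ell\xi_\ell^\top)=\omega_\theta$.*

*Proof.* Assign each $j\in S$ to a uniformly random group. The matrices $G_S^{-1/2}v_jv_j^\top G_S^{-1/2}$ sum to $I$ and have norm at most $\mu/k$. By the matrix and scalar Chernoff bounds, (5) fails for some group with probability at most

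$$N(r+1)\exp\Big(-\frac{\delta^2k}{3\mu N}\Big).$$

Since $k/N\ge k^{1/5}/(2b)$, this is less than one under (4).

Fix such a partition. Then $\|\hat\theta_g\|_2^2\le|g|/\lambda_{\min}(G_g)\le4\mu$. Because

$$b(b-1)U_\ell=\Big(\sum_g\hat\theta_g\Big)\Big(\sum_g\hat\theta_g\Big)^\top-\sum_g\hat\theta_g\hat\theta_g^\top,$$

we have $-\frac{4\mu}{b-1}I\preceq U_\ell\preceq4\mu I$. Thus $-\delta\le v_j^\top U_\ell v_j\le4\mu^2$, and

$$-4\mu^2G_g^{-1}\preceq C_g(U_\ell)\preceq(1+\delta)G_g^{-1}.$$

Also $G_g^{-1}\preceq N\Sigma/(1-\delta)$ and $(1+\delta)/(1-\delta)\le1+3\delta$. Therefore

$$0\preceq H_\ell\preceq7\mu^2\Sigma/d.$$

By (3), $\|\Sigma\|_{\rm op}\le r/k\le\mu/d$. Hence $\|\xi_\ell\|_2\le(2\sqrt\mu+\sqrt7\mu^2)/d$, and $\|\xi_\ell\|_1\le5\mu^3/d\le1$. Since $\lambda=\beta\mu\sqrt{k/\delta}$, condition (4) gives

$$\sum_\ell(\lambda\|\xi_\ell\|_1)^3\le125\beta^3\mu^{12}\delta^{-3/2}k^{-1/10}\le\tfrac1{32}.$$

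Finally, the signs $X_j$ are independent with means $v_j^\top\theta$, whatever the noise distribution. So the $\hat\theta_g$ are independent with mean $\theta$ and covariance $C_g(\theta\theta^\top)$, and $\mathbb EU_\ell=\theta\theta^\top$. As $C_g$ is affine,

$$\mathbb E\xi_\ell=\frac\theta d,\qquad \operatorname{Cov}(\xi_\ell)=\frac1{N^2}\sum_gC_g(\theta\theta^\top)+\mathbb EH_\ell=\frac{\tilde\Sigma}d .$$

Different blocks use disjoint sets of signs, so they are independent. ∎

*Proof of Theorem 4.2.* By Proposition 4.1 and Lemma A.3, the density of $\hat\theta$ is

$$Q_\theta=R(\omega_\theta)^d\varphi_\tau. \tag{9}$$

It involves neither the pattern nor the noise distribution. This proves equity.

Next, define $\tilde Q_\theta=R(\theta/d,0)\,R(\omega_\theta)^{d-1}\varphi_\tau$ for $\theta\in\Theta$. It is the expectation of

$$R(\theta/d,0)\prod_{\ell<d}R(\xi_\ell,\xi_\ell\xi_\ell^\top)\,\varphi_\tau .$$

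Under (4), $\lambda\|\theta\|_1/d\le1/32$ whenever $\|\theta\|_2\le2$. Lemma A.2 therefore applies, with $\xi=0$ and $x'=\theta/d$ in the factor $R(\theta/d,0)$. Hence $\tilde Q_\theta$ is a probability density.

Let $w=\theta_j-\theta_i$ and $\theta(t)=\theta_i+tw$, which lies in $\Theta$ for $t\in[0,1]$. The definition of $\omega_\theta$ gives

$$\frac{\mathrm d}{\mathrm dt}R(\omega_{\theta(t)})=-\frac{\partial_w}d+\frac{\partial_w\partial_{\theta(t)}}{d^2}=-\frac{\partial_w}d\,R(\theta(t)/d,0).$$

The operators commute, so

$$\frac{\mathrm d}{\mathrm dt}Q_{\theta(t)}=-\partial_w\tilde Q_{\theta(t)}. \tag{10}$$

Fix a test function $g\in\mathcal G$, and let $\bar g(y)$ be its expectation under $h(Vy)$. Then $|\bar g(y)-\bar g(y')|\le K_1\|V(y-y')\|$. So $\bar g$ is Lipschitz, and $|\partial_w\bar g|\le K_1\|Vw\|$ almost everywhere. By (10) and integration by parts,

$$\Big|\int\bar g\,(Q_{\theta_j}-Q_{\theta_i})\Big|=\Big|\int_0^1\!\!\int(\partial_w\bar g)\,\tilde Q_{\theta(t)}\,\mathrm dy\,\mathrm dt\Big|\le K_1\|Vw\|=K_1\|A_i-A_j\|.$$

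Taking the supremum over $g$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

(a) By Proposition 4.1 and Lemma A.3, $\hat\theta$ has mean $\theta$ and covariance $\tilde\Sigma+\tau^2I$. Using $V^\top V=nI$ and (3),

$$\operatorname{MSE}=(1+3\delta)\Phi+r\tau^2\le(1+4\delta)\Phi\le(1+\epsilon)\Phi .$$

(b) We use the matrix form of the van Trees argument (see Gill and Levit, 1995). We may assume that the worst-case MSE is finite. Put $\hat\theta=V^\top\hat A_i/n$, so that $\|\hat\theta-\theta\|_2^2\le\|\hat A_i-A_i\|_2^2/n$.

Let the observations be signs. In this part, set $\delta=\epsilon/2$ and $w=\sqrt\delta/\mu$. Draw the coordinates of $\theta$ independently from the density $w^{-1}\cos^2(\pi t/(2w))$ on $[-w,w]$, whose Fisher information is $\pi^2/w^2$. Then $(v_j^\top\theta)^2\le\mu rw^2\le\delta$ for every $j$, so $\theta\in\Theta$.

By equity, the matrix $M=\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top$ is the same for all patterns. Fix $S\in\mathcal S$. Let $\sigma$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the observations. The prior vanishes on the boundary of its support, so integration by parts gives $\mathbb E(\hat\theta-\theta)\sigma^\top=I$. Moreover,

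$$\mathbb E\sigma\sigma^\top=\mathbb E\sum_{j\in S}\frac{v_jv_j^\top}{1-(v_j^\top\theta)^2}+\frac{\pi^2\mu^2}\delta I\preceq\Big(\frac1{1-\delta}+\delta\Big)G_S,$$

because $k\ge\pi^2\mu^2/\delta^2$ by (4).

The second-moment matrix of $(\hat\theta-\theta,\sigma)$ is positive semidefinite. Its Schur complement gives

$$M\succeq(\mathbb E\sigma\sigma^\top)^{-1}\succeq(1-2\delta)G_S^{-1}.$$

This holds for every $S\in\mathcal S$ with the same $M$. Hence $\operatorname{tr}M\ge(1-\epsilon)\Phi$, and the worst-case MSE is at least $\operatorname{tr}M$. ∎

### A.4 Proofs of Proposition 4.4 and Corollary 4.5

*Proof of Proposition 4.4.* (a) The lower bound follows by taking traces in (2). The matrices $\Phi_0I$ and $\sum_SG_S^{-1}$ are both feasible, which gives the upper bound.

For sharpness, take $s\le r$ of the schools in Example 3.2. The matrices $G_S^{-1}$ are diagonal. Their entrywise maximum is feasible, and its diagonal bounds that of any feasible matrix from below. Hence

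$$\Phi=\frac{s/\alpha+r-s}n,\qquad \Phi_0=\frac{1/\alpha+r-1}n.$$

The ratio tends to $s$ as $\alpha\to0$, with $n$ large enough for (4). Adding supersets of these patterns changes neither quantity, which covers $|\mathcal S|>r$.

(b) If such an $S_0$ exists, then $G_{S_0}^{-1}$ is feasible, so $\Phi=\Phi_0$. Conversely, suppose that $\operatorname{tr}\Sigma=\operatorname{tr}G_{S_0}^{-1}$ for the minimizer $\Sigma$ and some $S_0$. Since $\Sigma\succeq G_{S_0}^{-1}$, the two matrices are equal. Thus $G_{S_0}^{-1}\succeq G_S^{-1}$ for all $S$.

(c) Let $E=G_S^{-1}-G_{S'}^{-1}$ and write $\Sigma=G_{S'}^{-1}+Y$. The constraints become $Y\succeq0$ and $Y\succeq E$. The positive part $E_+$ satisfies them. Taking the trace over the positive eigenspace of $E$ shows that any feasible $Y$ has $\operatorname{tr}Y\ge\operatorname{tr}E_+=\frac12(\operatorname{tr}E+\|E\|_*)$. ∎

*Proof of Corollary 4.5.* We have $\mathbb EG_S=npI$ and $\mathbb E|S|=np$, so the Chernoff bounds give the stated probability. The family is $(\mu,k)$-regular because $2np\le4k$. Finally, $\Phi\le r/k$ and $\operatorname{tr}G_S^{-1}\ge r/((1+\epsilon)np)$. The claims now follow from Theorems 4.2 and 4.3(a). ∎

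### A.5 Proof of Theorem 4.6

We first record a quantitative form of a classical fact about Bernstein polynomials. In the lemma, $\|f\|_\infty$ is the supremum over $[-1,1]^s$.

**Lemma A.4.** *Let $u\in[-1,1]^s$. Let $\hat u$ have independent coordinates, with $\hat u_t$ the average of $L$ independent signs of mean $u_t$. If $f$ is a polynomial of degree at most $\nu$ and $L\ge s\nu^4$, there is a polynomial $\tilde f$ such that*

$$\mathbb E\tilde f(\hat u)=f(u)\ \text{ for all }u,\qquad \|\tilde f-f\|_\infty\le\frac{s\nu^4}L\|f\|_\infty .$$

*Proof.* The operator $(\mathcal Bf)(u)=\mathbb Ef(\hat u)$ maps the space of polynomials of degree at most $\nu$ to itself. Markov's inequality states that $\|f'\|_\infty\le\nu^2\|f\|_\infty$ for such polynomials on $[-1,1]$. So the second partial derivatives of $f$ are bounded by $\nu^4\|f\|_\infty$.

Replace $u_t$ by $\hat u_t$ one coordinate at a time and expand to second order. This gives $\|\mathcal B-I\|\le s\nu^4/(2L)\le\frac12$ on that space. The Neumann series then shows that $\tilde f=\mathcal B^{-1}f$ has the required properties. ∎

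*Proof of Theorem 4.6.* Call a quantity *moderate* if its absolute value is at most $n^C$, with $C$ depending only on $r$. The quantities $\mu$, $1/\epsilon$ and $1/p$ are moderate. We will choose moderate numbers $\nu_1,\nu_2,L,1/\eta$, in this order.

Let $\Lambda=\mathbb E\theta\theta^\top$ for the reference population, and let $\Gamma=p^2V\Lambda V^\top$. If missing entries are set to zero, the product of entries $j\ne j'$ of a reference individual lies in $[-1,1]$ and has mean $\Gamma_{jj'}$. Rounding it gives a sign with that mean.

**Step 1: A pilot estimate.** Call a model $(V,\Lambda)$ *admissible* if $V^\top V=nI$, the pair $(V,\mathcal S)$ is $(\mu,k)$-regular, $I/\mu\preceq\Lambda\preceq I$, and the entries of $\Gamma$ lie in $[-1,1]$. The true model is admissible.

Use half of the reference sample to estimate the off-diagonal entries of $\Gamma$ by averages. From a fixed dense sequence of admissible models, select the first $(V^0,\Lambda^0)$ whose matrix $\Gamma^0$ is within $2\eta$ of all these averages. If there is none, output zero.

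Call the pilot *good* if all the averages are within $\eta$ of their means. By Hoeffding's inequality, this has probability at least $1-n^{-10}$ when $c_r$ is large enough. For a good pilot, a model is selected and the off-diagonal entries of $\Gamma^0-\Gamma$ are at most $3\eta$ in absolute value.

Steps 2–4 condition on the pilot and do not assume that it is good.

**Step 2: A correction that depends on the unknown row space.** Call an $r$-element set $B$ a *basis* if $\det(V_B^0)^2\ge n^{-r}$. Then $(V_B^0)^{-1}$ has moderate entries. By the Cauchy–Binet formula, every set of features whose information matrix under $V^0$ is at least $I$ contains a basis.

Fix a basis $J$, and put

$$T=\big(p^2\Lambda^0(V^0_J)^\top\big)^{-1},\qquad W=\Gamma_{\cdot J}\,T,\qquad \Delta=V^0-W=(\Gamma^0-\Gamma)_{\cdot J}\,T .$$

The entries of $T$ are moderate, and the columns of $W$ lie in the column space of $V$. Let $s=(n-r)r$, and let $u=\Gamma_{J^cJ}$ and $u^0=\Gamma^0_{J^cJ}$, viewed as points of $[-1,1]^s$. The rows of $W$ outside $J$ are $uT$. We treat them as functions of a variable $u$ in this cube.

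Run the first three steps of randomized equating with $V^0$, the patterns $S\setminus J$, and accuracy $\epsilon/2$. This family is $(2\mu,k/2)$-regular, so Lemma A.3 applies after enlarging $c$. Its bounds on $\xi_\ell$ hold for all signs, whatever the true model. From now on $d,\tau,\tilde\Sigma$ and $\omega_\theta$ refer to this run.

Fix a block $\ell$. The function $P(x)=\mathbb E[(\xi_\ell,\xi_\ell\xi_\ell^\top)\mid X=x]$ has degree at most two in the signs of that block. Using $x_j^2=1$, write it as

$$P(x)=P_0+P_1[x]+P_2[x,x],$$

where $P_1$ is linear and $P_2$ is symmetric and bilinear with zero diagonal. The coefficients are at most one in absolute value, because $P$ is bounded by one on sign vectors. For an individual with latent row $a$, independence gives $\mathbb EP(X)=P(a)$. By Lemma A.3, $P(V^0\theta)=\omega_\theta$ for $\theta$ near zero. Both sides are polynomials, so this holds for all $\theta$.

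Every group has information matrix at least $I$ under $V^0$. Choose bases $B$ and $B'$ in two different groups of the block, and define

$$t=W_B^{-1}X_B,\qquad t'=W_{B'}^{-1}X_{B'},\qquad \rho_\ell(u)=P_1[\Delta t]+P_2\big[(V^0+W)t',\,\Delta t\big].$$

Only rows outside $J$ enter this expression.

Suppose that $W_B$ and $W_{B'}$ are invertible at the true $u$. Then $W$ has the same column space as $V$, so $a=W\theta$ for a unique $\theta$. The vectors $t$ and $t'$ are independent with mean $\theta$. Hence $\mathbb E\rho_\ell(u)=P(V^0\theta)-P(W\theta)$, and

$$\mathbb E\big[(\xi_\ell,\xi_\ell\xi_\ell^\top)+\rho_\ell(u)\big]=\omega_\theta. \tag{11}$$

**Step 3: Clearing the denominators.** Let $\kappa\ge1$ be a moderate bound on $|\det W_B|$ over the cube and over all bases $B\subset J^c$. Define the polynomial

$$\chi(u)=\Big(1-\frac{\|u-u^0\|_2^2}{4s}\Big)^{\nu_2}\prod_{\text{bases }B\subset J^c}\Big[1-\Big(1-\frac{\det(W_B)^2}{\kappa^2}\Big)^{\nu_1}\Big].$$

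It takes values in $[0,1]$ on the cube, and it depends on neither the pattern nor the block. There are at most $n^r$ bases, so a moderate $\nu_1$ gives $\chi(u^0)\ge1-n^{-10}$.

The factor indexed by $B$ is divisible by $\det(W_B)^2$. Therefore

$$f_\ell(u)=\chi(u)\big[(\xi_\ell,\xi_\ell\xi_\ell^\top)+\rho_\ell(u)\big]$$

is a polynomial in $u$, and it vanishes wherever $\chi$ does. By (11), at the true $u$,

$$\mathbb Ef_\ell(u)=\chi(u)\,\omega_\theta, \tag{12}$$

where the right side is read as zero if $\chi(u)=0$.

Each term of $\rho_\ell$ has an entry of $u-u^0$ as a factor. Its remaining numerator is moderate, and its denominator is $\det W_B$ or $\det W_B\det W_{B'}$. For $y\in[0,1]$,

$$1-(1-y^2)^{\nu_1}\le\nu_1y^2,\qquad y(1-y^2)^{\nu_2}\le\nu_2^{-1/2}.$$

So the entries of $\chi\rho_\ell$ are bounded on the whole cube by a moderate multiple of $\nu_1^2/\sqrt{\nu_2}$. A moderate $\nu_2$ makes this bound at most $n^{-10}$. The entries of $f_\ell$ then have moderate degree and are bounded by two.

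**Step 4: The estimator.** For each block, use $sL$ fresh reference individuals to form an independent copy $\hat u_\ell$ of the estimate in Lemma A.4. Apply the lemma to each entry of $f_\ell$, with the scored individual's signs and $\zeta_\ell$ held fixed, and set $(x_\ell,M_\ell)=\tilde f_\ell(\hat u_\ell)$. For a moderate $L$, we always have

$$(x_\ell,M_\ell)=\chi(\hat u_\ell)\,(\xi_\ell,\xi_\ell\xi_\ell^\top)+(x'_\ell,M'_\ell),$$

with all entries of $(x'_\ell,M'_\ell)$ at most $2n^{-10}$ in absolute value. Since $d\le n$ and $\lambda r\le n$, these perturbations contribute less than $1/32$ to (7).

By Lemma A.2, we may draw $\hat\theta$ from $\big(\prod_\ell R(x_\ell,M_\ell)\big)\varphi_\tau$. Output $V^0\hat\theta$, clipped to $[-1,1]^n$. The number $dsL$ of additional reference individuals is moderate.

The pairs $(x_\ell,M_\ell)$ are independent. By (12), the density of $\hat\theta$ given the pilot is

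$$R\big(\chi(u)\,\omega_\theta\big)^d\varphi_\tau. \tag{13}$$

This depends on the scored individual only through $a$. Averaging over the pilot proves (a).

**Step 5: Performance.** Suppose that the pilot is good. For each $j$, choose disjoint bases $B,B'$ that avoid $j$. They exist because deleting $r+1$ features from $[n]$ leaves information at least $(n-(r+1)\mu)I\succeq I$.

The matrix $\Gamma^0_{B'B}$ has a moderate inverse, and so does $\Gamma_{B'B}$ when $\eta$ is small. Since $\Gamma$ has rank $r$,

$$\Gamma_{jj}=\Gamma_{jB}\,\Gamma_{B'B}^{-1}\,\Gamma_{B'j},$$

and the same identity holds for $\Gamma^0$. Only off-diagonal entries appear on the right. Thus every entry of $\Gamma^0-\Gamma$, and hence of $\Delta$, is at most a moderate multiple of $\eta$.

By Markov's inequality, $\chi$ has a moderate Lipschitz constant. We can therefore choose a moderate $1/\eta$ such that $\chi(u)\ge1-2n^{-10}$ and all entries of $\Delta$ are at most $n^{-10}$ in absolute value.

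Write $W=VO$. Then $\|O^\top O-I\|_{\rm op}\le n^{-8}$, so $\|\theta\|_2\le2$. Also,

$$(V^0_{S\setminus J})^\top V^0_{S\setminus J}\succeq O^\top G_SO-2\mu^2I\succeq(1-4\mu^2/k)\,O^\top G_SO .$$

If $\Sigma$ minimizes the true program (2), then $(1-4\mu^2/k)^{-1}O^{-1}\Sigma O^{-\top}$ is feasible for the program used in Step 2. The value of that program is thus at most $(1+\epsilon/8)\Phi$.

Write $\chi=\chi(u)$. By the moment calculation in Lemma A.2, the density (13) has mean $\chi\theta$ and covariance $\chi\tilde\Sigma+\chi(1-\chi)\theta\theta^\top/d+\tau^2I$. Hence

$$\mathbb E\|\hat\theta-\theta\|_2^2\le(1+\epsilon/2)(1+\epsilon/8)\Phi+8n^{-10}.$$

Moreover, $n^{-1/2}\|V^0\hat\theta-a\|_2\le\|\hat\theta-\theta\|_2+2n^{-9}$. Pilots that are not good contribute at most $4n^{-10}$ to the MSE. Since $\Phi\ge1/n$ and $\epsilon\ge 1/n$, part (c) follows.

**Step 6: The Lipschitz bound.** For a good pilot, repeat the proof of Theorem 4.2 with (13) in place of (9). Equation (10) gains a factor $\chi\le1$, and $\tilde Q_\theta$ becomes $R(\theta/d,0)R(\chi\omega_\theta)^{d-1}\varphi_\tau$. This is again a probability density by Lemma A.2.

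Clipping is a contraction in $\ell^q$. So for latent rows $a=W\theta$ and $a'=W\theta'$, the conditional outcome distributions are at distance at most

$$K_1\|V^0(\theta-\theta')\|_q\le(1+n^{-5})K_1\|a-a'\|_q .$$

Here we used the bound on $\Delta$ and the inequality $\|a-a'\|_q\ge n^{-1/2}\|a-a'\|_2\ge\frac12\|\theta-\theta'\|_2$.

For any other pilot, Step 4 lets us give both individuals the same pattern without changing their output distributions. Their signs can then be coupled to differ with probability at most $\|a-a'\|_1/2$. Their clipped outputs differ by at most $2n^{1/q}$ in $\ell^q$. The conditional distance is therefore at most $nK_1\|a-a'\|_q$.

Such pilots have probability at most $n^{-10}$. Averaging over the pilot proves (b). ∎

### A.6 Proof of Proposition 4.7

(a) Take noiseless observations. Given rows $a$ and $a'$, let $a''$ agree with $a$ on $S$ and with $a'$ on $S'$. Under pattern $S$, the rows $a$ and $a''$ produce the same data. Under pattern $S'$, the rows $a'$ and $a''$ do. By equity, all three have the same output distribution.

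(b) Fix an event for the output, and put $z=e^\theta$. Under pattern $S$, its probability has the form

$$\frac{P_S(z)}{\prod_{j\in S}(z+\gamma_j)},\qquad \deg P_S\le|S|,$$

and similarly under $S'$. Equity makes these two rational functions agree on an interval, and hence identically. Their denominators have no common zero, so the function has no pole. It is bounded at infinity, so it is constant. ∎
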